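# Datalog without the Tree Decomposition: A Preservation Theorem for Bounded Pathwidth that Fails at Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gottlob, Pichler and Wei showed that every unary Monadic Second Order (MSO) query over structures of bounded treewidth can be expressed in monadic datalog, provided that a tree decomposition is added to the input. We ask when the decomposition can be left out, if intensional predicates of any arity, inequalities and negated input atoms are allowed. An obvious necessary condition is that the query be preserved under extensions.

We prove that this condition is sufficient for MSO queries on structures of bounded pathwidth, on forests, and more generally on every hereditary class whose 2-connected components have bounded pathwidth. It is not sufficient at treewidth 2, where satisfiability of circuits is a counterexample. The directed Two Disjoint Paths query is a counterexample at treewidth 23. Finally, on the structures of any fixed treewidth, every MSO query preserved under extensions is definable with two strata.

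## 1 Introduction

By Courcelle's Theorem [4], MSO properties are decidable in linear time on structures of bounded treewidth. Gottlob, Pichler and Wei [7] turned this into an expressivity result. They translate each unary MSO query into a monadic datalog program, with negation on input predicates, that reads the structure together with a tree decomposition. The decomposition must be computed outside the program and stored as additional relations.

In this work we study which MSO queries can be answered from the original relations alone. We allow *semipositive* programs: intensional predicates have any arity, and rule bodies may contain inequalities and negated input atoms. An answer of such a program remains an answer in every extension of the input. The question is whether this is the only obstacle. Our results are as follows.

- **Bounded pathwidth and forests.** An MSO query is definable in semipositive datalog iff it is preserved under extensions. It is definable with inequalities alone iff it is preserved under injective homomorphisms. It suffices that the 2-connected components have bounded pathwidth, if the class is closed under the relevant substructures (Theorem 4.1).
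- **Treewidth 2.** Both equivalences fail, already for satisfiability of circuits (Theorem 5.3). They also fail for Two Disjoint Paths on digraphs of treewidth at most 23 (Theorem 5.4).
- **Any fixed treewidth.** Two strata suffice for all MSO queries preserved under extensions (Theorem 6.1).

Thus, on the class of all structures of treewidth at most $w\ge1$, the preservation theorem holds precisely for $w=1$, whereas it holds for every bound on the pathwidth.

The closest earlier results are these. Atserias, Dawar and Grohe [1] proved that a *first-order* sentence preserved under extensions on the structures of treewidth at most $w$ is equivalent there to an existential sentence. Over all finite structures, extension-closed sentences can need arbitrarily many quantifier alternations [5]. Our results settle the analogue of the theorem of [1] for MSO and semipositive datalog. For queries preserved under *all* homomorphisms, the known translation of tree automata into datalog suffices (see [2] and Lemma 3.2). Bodirsky, Knäuer and Rudolph [3] characterize by a pebble game the MSO sentences equivalent to plain datalog programs over all finite structures. For arbitrary MSO queries on bounded treewidth, fixed-point logic suffices [8], while stratified datalog fails even on trees [11]. Kolaitis and Vardi [12] showed that Two Disjoint Paths is not definable in datalog with inequalities over all digraphs. We strengthen this to bounded treewidth, and show that it cannot be strengthened to bounded pathwidth.

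The positive result has to overcome three difficulties:

- Datalog easily finds a homomorphic image of a model. But it cannot directly test that two unbounded parts of this image are disjoint.
- A variable can record that an element of a separator is used by the model. It cannot record that an element is unused.
- The model is not part of the input. The program knows only its MSO type, so the model may change from one rule application to the next.

The paper is organized as follows. Section 2 fixes notation and Section 3 provides three lemmas. The preservation theorem is proved in Section 4 and the lower bounds in Section 5. Section 6 treats stratified programs, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Finite Structures and Width

Structures are finite, over a finite signature $\tau$ of predicates of positive arity. Inputs are nonempty, but auxiliary structures may be empty. We use the same letter for a structure and its domain, write $A[X]$ for the substructure induced by $X$, and put $A-X=A[A\setminus X]$.

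Neighbors, components, treewidth and pathwidth refer to the Gaifman graph. A *block* is a maximal connected subgraph without a cut vertex. For $p\ge1$, let $\mathcal B_p$ be the class of structures all of whose blocks have pathwidth at most $p$. Its members have treewidth at most $p$. It contains all structures of pathwidth at most $p$ and all structures of treewidth 1.

Let $\sigma\subseteq\tau$. A *$\sigma$-embedding* is an injective homomorphism that also preserves the complements of the relations in $\sigma$. We call $C$ a *$\sigma$-substructure* of $B$, written $C\subseteq_\sigma B$, if the inclusion is a $\sigma$-embedding. Preservation under $\tau$-embeddings is *preservation under extensions*, and $\emptyset$-embeddings are the injective homomorphisms.

### 2.2 Monadic Second Order Logic

An *MSO query* is a formula $\varphi(\bar x)$ whose free variables are individual variables. Two structures with distinguished elements and sets have the same *$q$-type*, written $\equiv_q$, if they satisfy the same MSO formulae of quantifier depth at most $q$. We use the following standard facts; see [13].

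**Proposition 2.1.**

1. *For a fixed number of distinguished elements and sets, there are finitely many $q$-types, and each is MSO-definable.*
2. *The type determines the type obtained by forgetting distinguished elements or sets. It also determines the type of the substructure induced by a distinguished set together with some distinguished elements.*
3. *Let $A$ be a union of structures, any two of which share only elements distinguished in both. Then the type of $A$, with all their distinguished elements, is determined by their types and the pattern of sharing.*

### 2.3 Datalog

A *$\sigma$-program* is a datalog program whose rule bodies may also contain equalities, inequalities and negated atoms with predicates from $\sigma$. Variables range over the domain of the input. The $\tau$-programs are the *semipositive* programs. A $\sigma$-embedding maps derivations of a $\sigma$-program to derivations, so it preserves the query defined.

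For upper bounds it is enough to consider sentences. Given $\varphi(x_1,\dots,x_n)$, introduce new unary predicates $M_i$ and consider $\exists\bar x\,(\bigwedge_i M_i(x_i)\wedge\varphi)$. In a program for this sentence, add $\bar x$ to all intensional predicates and replace $M_i(y)$ by $y=x_i$. By adding the conjunct $\exists x\,(x=x)$, we may also assume that the sentence has no empty model.

## 3 Minimal Models, Homomorphisms and Layerings

A model of a sentence is *minimal* if none of its proper induced substructures is a model. The first lemma is a standard pumping argument. Its conclusion is the condition of bounded fragmentation known from algorithms for subgraph isomorphism [9, 14].

**Lemma 3.1.** *For every MSO sentence $\varphi$ there is a nondecreasing function $c$ such that $A-S$ has at most $c(|S|)$ components, for every minimal model $A$ and every $S\subseteq A$.*

**Proof.** Let $q$ be the quantifier depth of $\varphi$, and let $c(s)$ be the number of $q$-types with at most $s$ distinguished elements. Let $C_1,\dots,C_n$ be the components of $A-S$. For $0\le i\le n$, put $A_i=A[S\cup C_1\cup\dots\cup C_i]$, with the elements of $S$ distinguished. If $A_i\equiv_q A_j$ with $i<j$, then deleting $C_{i+1},\dots,C_j$ from $A$ preserves $\varphi$, by Proposition 2.1. Hence the $A_i$ have distinct types. □

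The next lemma is the bottom-up construction of [7], with the contents of a bag in place of the tree node. In terms of automata, it is the backward mapping of [2].

**Lemma 3.2.** *For every MSO sentence $\chi$ and every $w\geq 1$, there is a datalog program without negation or inequality that accepts $B$ iff some model of $\chi$ of treewidth at most $w$ has a homomorphism to $B$.*

**Proof.** The structures of treewidth at most $w$ are generated from the empty structure, using at most $w+1$ distinguished elements at a time, by four operations: add an isolated distinguished element; add a tuple of distinguished elements to a relation; forget that an element is distinguished; glue two structures along their lists of distinguished elements.

By Proposition 2.1, these operations act on types of the quantifier depth of $\chi$. Take a predicate $H_\eta$ for each type $\eta$, a fact for the type of the empty structure, and the corresponding rules

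$$H_{\eta'}(\bar y,y)\leftarrow H_\eta(\bar y),\qquad H_{\eta'}(\bar y)\leftarrow H_\eta(\bar y),R(y_{i_1},\dots,y_{i_n}),$$
$$H_{\eta'}(\bar y\setminus y_i)\leftarrow H_\eta(\bar y),\qquad H_{\eta'}(\bar y)\leftarrow H_{\eta_1}(\bar y),H_{\eta_2}(\bar y).$$

By induction, $H_\eta(\bar b)$ is derived iff some generated structure of type $\eta$ has a homomorphism to $B$ sending its distinguished elements to $\bar b$. Accept if this holds for a type implying $\chi$. □

The last lemma lets us treat forests and bounded pathwidth at the same time.

**Lemma 3.3.** *Let $B\in\mathcal B_p$ and $\emptyset\ne P\subseteq B$. There is a rooted tree, called a layering, with a new root $r$, whose other nodes are the elements of the components of $B$ that meet $P$, such that:*

1. *every element of $P$ is a child of $r$;*
2. *adjacent elements of these components are siblings, or parent and child;*
3. *the children of each node induce a substructure of pathwidth at most $p+2|P|$.*

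**Proof.** Add $r$ to the Gaifman graph, join it to $P$, and keep only its component. The *top* of a block of this graph is its vertex nearest to $r$. Each $u\ne r$ is a non-top vertex of exactly one block. Make the top of that block the parent of $u$. This gives (1) and (2).

The children of $v$ induce the disjoint union of the graphs $D-v$, where $D$ is a block with top $v$. If $v\neq r$, then $D$ is contained in a block of $B$, and (3) follows.

Let $v=r$, and suppose that $D-r$ has several blocks. Since $D$ has no cut vertex, each end block of $D-r$ contains an element of $P$ that is not a cut vertex of $D-r$. So the tree of blocks and cut vertices of $D-r$ has at most $|P|$ leaves. Root it anywhere; then each level has at most $|P|$ nodes. Concatenate path decompositions of the blocks level by level, adding to each bag the cut vertices on the two neighboring levels. The width is at most $p+2|P|$. □

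## 4 Semipositive Datalog

**Theorem 4.1.** *Let $\sigma\subseteq\tau$, $p\ge1$, and let $\varphi(\bar x)$ be an MSO query. There is a $\sigma$-program that, on every $B\in\mathcal B_p$, selects exactly the tuples $\bar b$ such that $C\models\varphi(\bar b)$ for some $C\subseteq_\sigma B$ containing $\bar b$.*

*Consequently, if $\mathcal C\subseteq\mathcal B_p$ is closed under $\sigma$-substructures, then $\varphi$ is definable on $\mathcal C$ by a $\sigma$-program iff $\varphi$ is preserved under $\sigma$-embeddings on $\mathcal C$.*

The second statement is immediate from the first. For the first, we assume that $\varphi$ is a sentence, as in Section 2.3. Take $c$ from Lemma 3.1 and put

$$\ell=p+2c(0)+1,\qquad \kappa=2\ell+1+c(2\ell+1),\qquad k=(\ell+1)\kappa .$$

Let $q$ be at least the quantifier depth of $\varphi$, and at least 3 plus the maximal arity in $\tau$. Call $A$ *thin* if it has treewidth at most $p$ and $A-S$ has at most $c(|S|)$ components whenever $|S|\le k$.

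### 4.1 The Program

The program plays a variant of the existential pebble game [12] on a structure $A$ that it knows only up to $\equiv_q$. A stack of subsets of $A$ makes every play finite.

**Definition 4.2.** A *state* over an input $B$ is a tuple $(A;X_1,\dots,X_d;e;f)$, where

- $A$ is a nonempty thin structure;
- $A\supseteq X_1\supseteq\dots\supseteq X_d$, and the *depth* $d$ satisfies $1\le d\le\ell+1$;
- $e\in\{\mathit{call},\mathit{ret}\}$ is a flag;
- $f$ is an injective partial map from $A$ to $B$, defined on at most $k$ elements, the *pebbles*.

Two states are *equivalent* if they have the same depth and flag, and their pebbles can be listed as $\bar a,\bar a'$ so that $f(\bar a)=f'(\bar a')$ and $(A,\bar X,\bar a)\equiv_q(A',\bar X',\bar a')$.

A *move* changes $(X_1,\dots,X_d;e)$ in one of three ways:

- *push:* to $(X_1,\dots,X_d,X_d;\mathit{call})$, if $e=\mathit{call}$ and $d\le\ell$;
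- *return:* to $(X_1,\dots,X_{d'};\mathit{ret})$, if $d'<d$, or if $d'=d$ and $e=\mathit{call}$;
- *shrink:* to $(X_1,\dots,X_{d'-1},X;\mathit{call})$, where $d'\le d$ and $X\subsetneq X_{d'}$.

Read $\mathit{call}$ as $+\infty$ and $\mathit{ret}$ as $-\infty$. Then every move decreases $(|X_1|,\dots,|X_d|,e)$ lexicographically.

**Definition 4.3.** Let $\mathcal G$ be a set of states. A state $(A;\bar X;e;f)$ is *certified* by $\mathcal G$ if there are a homomorphism $h\colon A\to B$ extending $f$ and a set $Z\subseteq A$ of at most $k\,c(k)$ elements with the following properties. Call $Y\subseteq A$ *available* if at most one of its elements is outside $\operatorname{dom}f\cup Z$.

- **(C1)** If a component of $A-\operatorname{dom}f$ contains a neighbor of a pebble $y$, then it contains a neighbor of $y$ that lies in $Z$.
- **(C2)** For every available $Y$, the restriction $h|_Y$ is a $\sigma$-embedding of $A[Y]$.
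- **(C3)** For every available $Y$ with $|Y|\le k$ and every move from $(\bar X;e)$ to $(\bar X';e')$, the state $(A;\bar X';e';h|_Y)$ is in $\mathcal G$.

The *good* states form the least set $\mathcal G$ that contains every state equivalent to one certified by $\mathcal G$.

Thus every good state is equivalent to a certified good state. A *start state* has the form $(A;A;\mathit{call};f)$, where $A\models\varphi$ and each component of $A$ contains exactly one pebble.

**Lemma 4.4.** *Some $\sigma$-program accepts $B$ iff there is a good start state over $B$.*

**Proof.** For each flag $e$ and each $q$-type $\theta$ of a tuple $(A,\bar X,\bar a)$ occurring in a state, take a predicate $G_{\theta,e}$. The fact $G_{\theta,e}(\bar b)$ is to mean that the states with this type and flag and with $f(\bar a)=\bar b$ are good. We express one application of Definition 4.3, separately for each size of $Z$. List $Z$ as $\bar z$.

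Having type $\theta$, the bound on components, and (C1) are MSO conditions on $(A,\bar X,\bar a,\bar z)$. Conditions (C2) and (C3) amount to finitely many requirements of the form

$$\text{for all }a\in A:\quad A\models\psi_j(\bar X,\bar a,\bar z,a)\ \Longrightarrow\ \gamma_j(h(\bar a),h(\bar z),h(a)).$$

Here $\psi_j$ is an MSO formula, and $\gamma_j$ is an inequality, a negated $\sigma$-atom, or an atom $G_{\theta',e'}$. In the last case, $\psi_j$ says that some move, with a specified subtuple of $\bar a\bar za$ as the pebbles, leads to the type $\theta'$ and the flag $e'$.

Expand $A$ by unary predicates marking the entries of $\bar a$ and $\bar z$, and by the sets $V_j$ defined by the $\psi_j$. The expansions that arise from some admissible $\bar X$ are the models of treewidth at most $p$ of one MSO sentence. For parameters $\bar b,\bar b'$, expand $B$ by marking their entries and interpreting $V_j$ as $\{y:\gamma_j(\bar b,\bar b',y)\}$. A map $h$ with $h(\bar a)=\bar b$ and $h(\bar z)=\bar b'$ is as required iff it is a homomorphism between these expansions.

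Now take the program of Lemma 3.2. Add the parameters to its intensional predicates, replace the marks by equalities, and replace $V_j$ by $\gamma_j$. Whenever it accepts, derive $G_{\theta,e}(\bar b)$. The predicates $G_{\theta',e'}$ occur only positively, so the least fixpoint of all these rules describes the good states. Finally, add the rule $\mathit{goal}\leftarrow G_{\theta,\mathit{call}}(\bar x)$ for every type $\theta$ of a start state. □

**Lemma 4.5.** *If $B\in\mathcal B_p$ has a $\sigma$-substructure satisfying $\varphi$, then there is a good start state over $B$.*

**Proof.** Take such a substructure $A$ with the fewest elements. It is a minimal model, hence thin. We claim that every state on $A$ whose map $f$ is an inclusion is good. Let $h$ be the inclusion of $A$ in $B$. Thinness gives a set $Z$ satisfying (C1), and (C2) is clear. Condition (C3) holds by induction on the lexicographic order above. A start state exists because $A$ has at most $c(0)\le k$ components. □

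### 4.2 Soundness

Let $B\in\mathcal B_p$ have a good start state, and let $P$ be the image of its pebbles. Then $|P|\le c(0)$. Fix a layering for $P$. Write $K(v)$ for the set of children of a node $v$, and $W(v)$ for its set of proper descendants. For each $v$, fix a path decomposition $S_0,\dots,S_N$ of $B[K(v)]$ with $N\geq1$, $S_0=S_N=\emptyset$ and bags of size at most $\ell$.

A *region* is a triple $\rho=(v,i,j)$ with $0\le i<j\le N$. Its top layer, interior and boundary are

$$K_\rho=\Big(\bigcup_{i<t<j}S_t\Big)\setminus(S_i\cup S_j),\qquad U_\rho=K_\rho\cup\bigcup_{u\in K_\rho}W(u),\qquad \partial_\rho=(S_i\cup S_j\cup\{v\})\setminus\{r\}.$$

The *full region* of $v$ is $(v,0,N)$. For $i<t<j$, put $T=S_t\cap K_\rho$. The *parts of $\rho$ at $t$* are the two *intervals* $(v,i,t)$ and $(v,t,j)$, and the full regions of the elements of $T$. The definitions of layerings and path decompositions give the following.

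- **(R1)** $U_\rho$ and $\partial_\rho$ are disjoint, and every neighbor of $U_\rho$ outside $U_\rho$ lies in $\partial_\rho$.
- **(R2)** $U_\rho$ is the disjoint union of $T$ and the interiors of the parts. Their boundaries lie in $\partial_\rho\cup T$. Every clique in $\partial_\rho\cup T$ lies in the boundary of one of the two intervals.
- **(R3)** If $\pi$ is a part, then every element of $U_\pi$ that lies in $K_\rho$ or has a neighbor in $T$ lies in $K_\pi$.

**Definition 4.6.** A *task* for $\rho=(v,i,j)$ is a good state $(A;X_1,\dots,X_d;\mathit{call};f)$ such that:

- **(T1)** a pebble lies in $X_d$ iff its image lies in $U_\rho$;
- **(T2)** every neighbor of $X_d$ outside $X_d$ is a pebble;
- **(T3)** every component of $A[X_d]$ contains a pebble with image in $K_\rho$;
- **(T4)** $v$ is the image of a pebble, unless $v=r$.

Let $D$ be the set of pebbles with image in $\partial_\rho$. The *piece* of the task is $A[X_d\cup D]$, with $D$ distinguished. A *solution* is a structure $C\subseteq_\sigma B$ with $f(D)\subseteq C\subseteq U_\rho\cup f(D)$ that has the same $q$-type as the piece when $f(D)$ is distinguished correspondingly.

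An *$m$-answer* to the task is a good state with flag $\mathit{ret}$ that is obtained from an equivalent task by changing the flag and possibly adding pebbles in $X_d$, such that

- **(a)** some pebble in $X_d$ is mapped into $S_i\cup S_j$, or
- **(b)** $m$ pebbles in $X_d$ are mapped into a single bag $S_t$ with $i<t<j$.

By Proposition 2.1 and the choice of $q$, these notions are invariant under equivalence of states.

The next lemma is the core of the proof. Its idea is that we may split a region at a bag carrying $m$ pebbles and treat the other elements of that bag as unused. If one of them is used after all, we have found $m+1$ pebbles on one bag.

**Lemma 4.7.** *Let $v$ be a node. Suppose that every task of depth 1 with at most $\kappa$ pebbles for the full region of a child of $v$ has a solution. Let $1\le m\le\ell+1$ and $d\le\ell+2-m$. Then every task of depth $d$ with at most $d\kappa$ pebbles for a region $(v,i,j)$ has a solution or an $m$-answer.*

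**Proof.** We use induction on $m$.

*Base case.* We may assume that the task is certified. If $X_d=\emptyset$, then the image of the piece is a solution by (C2). Otherwise, return to depth $d$, keeping all pebbles. By (C3) and (T3), the result is a 1-answer.

*Induction step.* Assume the claim for $m\le\ell$. Let $s$ be a certified task for $(v,i,j)$ of depth $d\le\ell+1-m$, with at most $d\kappa$ pebbles and without an $(m+1)$-answer. We show that $s$ has a solution.

Call a pebble of any state *old* if its image is the image of a pebble of $s$. A *subtask* is a task of depth $d+1$ with at most $(d+1)\kappa$ pebbles, for a region $\rho=(v,i',j')$ with $i\le i'<j'\le j$, such that:

- **(S1)** deleting the last set and all pebbles that are not old gives a state equivalent to $s$;
- **(S2)** if $i'>i$, then $m$ pebbles in $X_d$ are mapped into $S_{i'}$; if $j'<j$, then $m$ pebbles in $X_d$ are mapped into $S_{j'}$.

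A push turns $s$ into a subtask with the same region and piece. So it suffices to solve all subtasks, which we do by a second induction on $j'-i'$.

Consider a subtask. By the claim for $m$, we may assume that it has an $m$-answer. Choose a certified one, $(A;X_1,\dots,X_d,X;\mathit{ret};g)$, with witnesses $h$ and $Z$. Replacing the subtask by an equivalent one, we may assume that it has the same structure and stack, and that its map is a restriction of $g$. We note:

> $(*)$ No available subset of $X_d$ contains an element that $h$ maps into $S_i\cup S_j$, or $m+1$ elements that $h$ maps into one bag $S_t$ with $i<t<j$.

Otherwise, return to depth $d$, taking as pebbles the old ones and the offending elements. These are at most $d\kappa+m+1\le k$ pebbles. By (C3) and (S1), the result would be an $(m+1)$-answer to $s$.

*(1) We have $h(X)\subseteq U_\rho$.* If not, then (T3) and (R1) give an $a\in X$ with $h(a)\in\partial_\rho$. By (T1), the pebbles of the subtask with images in $\partial_\rho$ lie outside $X$, so they differ from $a$. Hence $h(a)\ne v$ by (T4) and (C2). By symmetry, assume $h(a)\in S_{i'}$. If $i'=i$, then $a$ violates $(*)$. If $i'>i$, then $a$ together with the $m$ pebbles from (S2) violates $(*)$.

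It follows that (T1) also holds for $g$, and that the answer is of kind (b). Thus $m$ pebbles in $X$ are mapped into $T=S_t\cap K_\rho$ for some $t$ with $i'<t<j'$. By $(*)$, *every element of $X$ that $h$ maps into $T$ is a pebble*.

*(2) Splitting.* For each part $\pi$ of $\rho$ at $t$, put $X_\pi=X\cap h^{-1}(U_\pi)$, and let $D_\pi$ be the set of pebbles of $g$ with image in $\partial_\pi$. Then $X_\pi\subsetneq X$, because $m\geq1$.

Let $a\notin X_\pi$ be a neighbor of $X_\pi$. If $a\notin X$, then $a$ is a pebble with image outside $U_\rho$, by (T2) and (T1). If $a\in X$, then $h(a)\notin U_\pi$. In both cases $h(a)\in\partial_\pi$ by (R1). In the second case $h(a)\in T$, so $a$ is again a pebble. Thus $a\in D_\pi$. The components of $A[X_\pi]$ are therefore components of $A-D_\pi$, and there are at most $c(2\ell+1)$ of them.

Each such component $Q$ contains an element of $\operatorname{dom}g\cup Z$ that $h$ maps into $K_\pi$. If $Q$ is a component of $A[X]$, this follows from (T3) and (R3). Otherwise $Q$ contains a neighbor of a pebble $y$ with $h(y)\in T$. If that neighbor is not a pebble, its component in $A-\operatorname{dom}g$ lies within $Q$, and (C1) gives a neighbor of $y$ in $Q\cap Z$. Now apply (R3). Choose one such element in each component, and call the resulting set $P_\pi$. Then $|D_\pi\cup P_\pi|\le\kappa$.

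*(3) Solving the parts.* Let $\pi$ be one of the two intervals. Shrink the stack to $(X_1,\dots,X_d,X_\pi)$, and take as pebbles the old ones together with $D_\pi\cup P_\pi$. This state is good by (C3), and it is a task for $\pi$ by step (2). It satisfies (S1). It also satisfies (S2), since $D_\pi$ contains all pebbles of $g$ mapped into the end bags of $\pi$. So it is a subtask for a shorter interval and has a solution $C_\pi$.

Let $\pi$ be the full region of some $u\in T$. If $X_\pi=\emptyset$, discard $\pi$. Otherwise, by (T3), no component of $A[X_\pi]$ is a component of $A[X]$. Hence $D_\pi$ is nonempty, and $u$ is the image of a pebble. Shrink the stack to $(X_\pi)$, with pebbles $D_\pi\cup P_\pi$. This is a task of depth 1 for $\pi$, so it has a solution $C_\pi$ by the hypothesis of the lemma.

*(4) Gluing.* The piece of our subtask is the union of the pieces $A[X_\pi\cup D_\pi]$. Indeed, an element or tuple meeting $X_\pi$ lies in $X_\pi\cup D_\pi$ by step (2). Any other element or tuple consists of pebbles mapped to a clique in $\partial_\rho\cup T$. By (R2), it lies in $D_\pi$ for one of the intervals.

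Let $C$ be the union of the $C_\pi$. Two pieces share exactly $D_\pi\cap D_{\pi'}$. By (R2), their solutions share exactly the image of this set. Proposition 2.1 therefore shows that $C$ has the type of the piece of our subtask. Its domain lies in $U_\rho$, apart from the images of the boundary pebbles, all of which it contains.

Finally, $C\cap(U_\pi\cup\partial_\pi)$ is the domain of $C_\pi$. By (R1) and (R2), every tuple of a relation of $B$ with entries in $C$ thus lies within a single $C_\pi$. As $C_\pi\subseteq_\sigma B$ for all $\pi$, we get $C\subseteq_\sigma B$. So $C$ is a solution. □

**Proof of Theorem 4.1.** A task for a full region has no $(\ell+1)$-answer, since the end bags are empty and all bags have at most $\ell$ elements. Apply Lemma 4.7 with $m=\ell+1$ and $d=1$, from the leaves of the layering upwards. It shows that every task of depth 1 with at most $\kappa$ pebbles for a full region has a solution.

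The good start state is such a task for $r$, since $P\subseteq K(r)$. Its solution is a $\sigma$-substructure of $B$ satisfying $\varphi$. Together with Lemmas 4.4 and 4.5, this proves the theorem. □

**Corollary 4.8.** *Given $p$ and an MSO query, it is decidable whether the query is definable in semipositive datalog on the structures of pathwidth at most $p$. The same holds for the structures of treewidth 1.*

**Proof.** Failure of preservation under extensions is witnessed by a model of $\exists X\,\exists\bar x\in X\,(X\ne\emptyset\wedge\varphi^X(\bar x)\wedge\neg\varphi(\bar x))$, where $\varphi^X$ is the relativization to $X$. MSO satisfiability is decidable on both classes [4]. □

*Discussion.* The program never computes a decomposition; the layering occurs only in the correctness proof. That proof uses the fact that an interval has two end bags, so that all pebbles on them can be kept. A connected part of a tree decomposition may have arbitrarily many boundary bags. The next section shows that this difference is essential.

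## 5 Two Queries that Need the Decomposition

Both lower bounds rest on a game on knock-out tournaments. The strategy is related to the classical lower bound for pebbling binary trees [15].

Let $T_k$ be the complete binary tree of height $k$, where $t_0,t_1$ denote the children of $t$. An *outcome* $\alpha$ assigns to each inner node $t$ an index $\alpha(t)\in\{0,1\}$. We call $t_{\alpha(t)}$ the *preferred* child. For a leaf $\lambda$, we let $\alpha(\lambda)$ be the highest node from which $\lambda$ is reached by descending to preferred children, possibly $\lambda$ itself.

The paths from $\lambda$ to $\alpha(\lambda)$ partition $T_k$. For exactly one leaf, the *champion*, $\alpha(\lambda)$ is the root. For every other leaf it is a non-preferred child.

**Lemma 5.1.** *There is a nonempty family $\mathcal H_k$ of partial functions on $T_k$, closed under restriction, such that every $f\in\mathcal H_k$ satisfies:*

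1. *$f$ extends to an outcome whose champion is not in $\operatorname{dom}f$;*
2. *if $|\operatorname{dom}f|<k$, then $f$ extends within $\mathcal H_k$ to any given node.*

**Proof.** Let $\mathcal H_0=\{\emptyset\}$. Put $f$ in $\mathcal H_{k+1}$ if it extends to an outcome $\alpha$ such that the restriction $f'$ of $f$ to the preferred subtree of the root is in $\mathcal H_k$. On that subtree, we may replace $\alpha$ by any outcome extending $f'$ whose champion is outside $\operatorname{dom}f'$. This proves (1).

For (2), let $|\operatorname{dom}f|\le k$, and let $x$ be a new node. If $x$ is outside the preferred subtree, give it the value $\alpha(x)$. If $x$ is inside and $|\operatorname{dom}f'|<k$, extend $f'$ by induction and adjust $\alpha$ as above.

In the remaining case, $f=f'$. Extend $f$ to an outcome of its subtree by (1), and complete this to an outcome $\beta$ in which the root prefers the *other* subtree. Then $\beta$ extends $f$. Give $x$ the value $\beta(x)$. The restriction to the newly preferred subtree is empty, so it lies in $\mathcal H_k$. □

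The next lemma is the pebble game argument of [12], in the form we need.

**Lemma 5.2.** *Let $B$ be an induced substructure of $B^+$. For each outcome $\alpha$ of $T_k$, let $e_\alpha\colon A\to B^+$ be a $\tau$-embedding. Suppose that each $a\in A$ has an owner in $T_k$ such that $e_\alpha(a)$ depends only on the value of $\alpha$ at the owner, and $e_\alpha(a)\in B$ unless the owner is the champion.*

*Let $e_\alpha(\bar a)=\bar b$ for all $\alpha$. If a semipositive program with at most $k$ variables per rule derives $R(\bar a)$ on $A$, then it derives $R(\bar b)$ on $B$.*

**Proof.** We show the following by induction on derivations. If any fact $R(\bar a)$ is derived on $A$, if $f\in\mathcal H_k$ is defined on the owners of $\bar a$, and if $\alpha$ extends $f$, then $R(e_\alpha(\bar a))$ is derived on $B$.

Take the last rule instance of the derivation. Restrict $f$ to the owners of $\bar a$, and then extend it to the owners of all the at most $k$ elements of the instance. Extend the result to an outcome $\beta$ as in Lemma 5.1(1). The map $e_\beta$ sends the instance into $B$, preserves its extensional literals, and agrees with $e_\alpha$ on $\bar a$. The intensional body atoms are covered by the induction hypothesis.

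For the tuple in the lemma, a suitable $f$ is obtained from $\emptyset$ by Lemma 5.1(2). □

### 5.1 Circuit Satisfiability

We represent circuits by binary relations $\mathit{pos}$, $\mathit{neg}$, $\mathit{or}$, $\mathit{and}_0$, $\mathit{and}_1$, $\mathit{and}_2$. Given a set $X$, the *true* elements form the least set containing every $g$ that has

- a $\mathit{pos}$-successor in $X$, or
- a $\mathit{neg}$-successor outside $X$, or
- a true $\mathit{or}$-successor, or
- a true $\mathit{and}_i$-successor for each $i=0,1,2$.

The query $\mathrm{SAT}(x)$ says that some $X$ makes $x$ true. It is MSO-definable. It is preserved under injective homomorphisms, since we may take the image of $X$.

**Theorem 5.3.** *No semipositive program defines $\mathrm{SAT}$ on the structures of treewidth at most 2. A program that is correct on all such structures with at most $n$ elements needs $\Omega(\log n)$ variables in some rule.*

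**Proof.** Let $k\ge1$. The structure $B$ has elements $a_t,o_t$ for every node $t$ of $T_k$, and $n_t,s_t$ for every node other than the root. Each leaf $\lambda$ has an $\mathit{or}$-edge $a_\lambda\to o_\lambda$. For each child $t'=t_i$ of a node $t$, where $t'$ has height $d$, we add:

- an $\mathit{and}_i$-edge $a_t\to a_{t'}$;
- an $\mathit{and}_2$-edge $a_t\to n_{t'}$ and a $\mathit{neg}$-edge $n_{t'}\to s_{t'}$;
- a path of two $\mathit{or}$-edges from $o_{t'}$ to $o_t$;
- an *exit* from $o_{t'}$ to $s_{t'}$, consisting of $2(k-d)+1$ $\mathit{or}$-edges followed by a $\mathit{pos}$-edge.

All inner vertices of these paths are new. By induction, the portion of $B$ built from the subtree at $t$ is series-parallel with terminals $a_t,o_t$. Hence $B$ has treewidth at most 2. It has $O(k2^k)$ elements.

For any $X$, if $a_t$ is true then so is $o_t$. For leaves this is clear. If $t$ is an inner node and $a_t$ is true, then some child $t'$ has $s_{t'}\notin X$. By induction $o_{t'}$ is true. Its exit does not make it true, so $o_t$ is true. Since $o_{\rm root}$ has no successors, $\mathrm{SAT}(a_{\rm root})$ fails in $B$.

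Let $B^+$ be $B$ with an additional exit at the root, of the above form with $d=k$, leading to a new element. Let $A$ consist of the elements $a_t$ with their $\mathit{and}_0$- and $\mathit{and}_1$-edges, and a private path starting at each $a_t$. For an inner node, this path is an $\mathit{and}_2$-edge followed by a $\mathit{neg}$-edge. For a leaf, it consists of $2k+2$ $\mathit{or}$-edges followed by a $\mathit{pos}$-edge. The structure $A$ is a tree. Taking the ends of the $\mathit{pos}$-edges as $X$ shows that $\mathrm{SAT}(a_{\rm root})$ holds in $A$.

For an outcome $\alpha$, let $e_\alpha$ fix every $a_t$. It maps the private path of an inner node to $n_{t'},s_{t'}$, where $t'$ is the preferred child. It maps the private path of a leaf $\lambda$ through $o_\lambda$ up to $o_{\alpha(\lambda)}$, and then along the exit. The lengths agree by construction. No preferred child has its exit used, so $e_\alpha$ is injective. Every edge of $B^+$ that is not the image of an edge has an endpoint outside the image. So $e_\alpha$ is a $\tau$-embedding.

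Let the root own all $a_t$, and let each node own the other elements of its private path. By Lemma 5.2, every program with at most $k$ variables per rule errs on $A$ or on $B$. □

### 5.2 The Two Disjoint Paths Problem

This query asks, for vertices $s,t,s',t'$ of a digraph, whether there are vertex-disjoint paths from $s$ to $t$ and from $s'$ to $t'$. It is MSO-definable and preserved under injective homomorphisms. By Theorem 4.1, datalog with inequalities defines it on the digraphs of any fixed pathwidth.

**Theorem 5.4.** *No semipositive program defines Two Disjoint Paths on the digraphs of treewidth at most 23.*

**Proof.** We store each choice of a preferred child in a switch of Fortune, Hopcroft and Wyllie [6]. Let $k\ge1$, list the inner nodes of $T_k$ in preorder as $t^1,\dots,t^M$, and order the leaves from left to right.

*Construction.* The digraph $G$ has vertices $y_0,\dots,y_M$ and $z_0,\dots,z_M$, and vertices $\mathit{up}_t,\mathit{dn}_t$ for each node $t$. For $t=t^j$ it has six further vertices $u_i,x_i,v_i$ $(i=0,1)$, which form *switch $j$*, and the edges

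$$y_j\to u_i\to x_i\to y_{j-1},\qquad z_{j-1}\to x_{1-i}\to v_i\to z_j,$$
$$v_i\to u_i\to\mathit{dn}_{t_i},\qquad \mathit{up}_{t_i}\to\mathit{up}_t,\qquad \mathit{dn}_t\to\mathit{dn}_{t_i}.$$

There is also a path of length $2(k-d)$ from $\mathit{up}_{t_i}$ to $v_i$, with new inner vertices, where $d$ is the height of $t_i$. Finally, $z_M$ has an edge to $\mathit{up}_{\rm first}$ for the first leaf, and $\mathit{dn}_\lambda$ has an edge to $\mathit{up}_{\lambda'}$ whenever $\lambda'$ is the leaf after $\lambda$. We ask for disjoint paths $P$ from $y_M$ to $y_0$ and $Q$ from $z_0$ to $\mathit{dn}_{\rm last}$.

*Treewidth.* Subdividing edges does not affect the bound, so we treat the long paths as edges. Let $t=t^j$. Let the inner nodes of its left subtree be $t^{j+1},\dots,t^{j'}$, and those of its right subtree $t^{j'+1},\dots,t^{j''}$, with $j''=j'=j$ if there are none. The bag of $t$ consists of

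- the six vertices of switch $j$;
- the six vertices $\mathit{up},\mathit{dn}$ of $t,t_0,t_1$;
- the vertices $y$ and $z$ with indices $j-1,j,j',j''$;
- for each child, $\mathit{up}$ of its first leaf and $\mathit{dn}$ of its last leaf.

These bags form a tree decomposition over the inner nodes, and each has at most 24 vertices.

*There are no such paths.* Suppose that $P$ and $Q$ exist. Assume inductively that $P$ contains $y_{j-1}$ and $Q$ contains $z_{j-1}$. Then $P$ enters $y_{j-1}$ from some $x_i$ of switch $j$. Disjointness forces, in turn, that $Q$ continues with $x_{1-i}$ and $v_i$, that $P$ came from $u_i$, that $Q$ continues with $z_j$, and that $P$ came from $y_j$. Put $\alpha(t^j)=i$.

This defines an outcome $\alpha$. The part of $Q$ after $z_M$ can use a switch only to pass from $\mathit{up}_t$ to $\mathit{dn}_t$ for a non-preferred child $t$. The champion is never below such a node. By induction along $Q$, we obtain two facts. If $Q$ visits $\mathit{up}_t$, then some leaf below $t$ is equal to or left of the champion. If $Q$ visits $\mathit{dn}_t$, then all leaves below $t$ are strictly left of the champion. So $Q$ does not reach $\mathit{dn}_{\rm last}$, a contradiction.

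*The embeddings.* Obtain $G^+$ by adding a new path of length 2 from $\mathit{up}_{\rm root}$ to $\mathit{dn}_{\rm root}$. Every outcome $\alpha$ gives disjoint paths $P,Q$ in $G^+$. They traverse the switches as above. Then $Q$ visits the leaves in order. For each leaf $\lambda$ it climbs from $\mathit{up}_\lambda$ to $\mathit{up}_{\alpha(\lambda)}$, crosses to $\mathit{dn}_{\alpha(\lambda)}$, and descends to $\mathit{dn}_\lambda$. Each such excursion has length $2k+2$.

Let $B$ and $B^+$ arise from $G$ and $G^+$ by subdividing every edge once. The two paths now form an induced subgraph of $B^+$, and their lengths do not depend on $\alpha$. They are therefore the image of a $\tau$-embedding $e_\alpha$ of a fixed pair $A$ of disjoint paths.

Let $t^j$ own the inner vertices of the two passages through switch $j$, and let $\lambda$ own the inner vertices of its excursion. The remaining vertices have fixed images, and we give them to the root. Lemma 5.2 shows that every program with at most $k$ variables per rule errs on $A$ or on $B$. □

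## 6 Stratified Datalog

One negated recursive predicate removes the obstacle. The program below follows the dynamic programming over separators used in [8, 14].

**Theorem 6.1.** *Let $w\ge1$. Every MSO query preserved under extensions on the structures of treewidth at most $w$ is definable there by a stratified program with two strata. For $w\ge2$, one stratum does not suffice in general.*

**Proof.** The second statement is Theorem 5.3. For the first, we test whether some induced substructure of the input $B$ satisfies a sentence $\varphi$. Take $c$ from Lemma 3.1, and use types of the quantifier depth of $\varphi$.

For disjoint $R,S\subseteq B$, let $[R]_S$ be the union of the components of $B-S$ that meet $R$. The first stratum computes the relation $x\in[\{y\}]_S$ for $|S|\le w+1$.

The second stratum derives facts $F_\theta(S,Y,R)$, where $Y\subseteq S$, $|S|\le w+1$ and $|R|\le c(w+1)+1$. These bounded sets are coded as tuples. Each fact guarantees that, for some $X\subseteq[R]_S$, the structure $B[X\cup Y]$ with $Y$ distinguished has type $\theta$. We start with $F_\theta(\emptyset,\emptyset,\emptyset)$ for the type of the empty structure, and use four kinds of rules.

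- *Introduction.* Add an element $v\notin S\cup[R]_S$ to $S$, and optionally to $Y$. It has no neighbor in $[R]_S$, so the new type is determined by $\theta$ and the atoms true on the new set $Y$.
- *Removal.* Delete $v$ from $S$. If $v\in Y$, move it from $Y$ to $R$ and update the type.
- *Branching.* From $F_{\theta_1}(S,Y,R_1)$ and $F_{\theta_2}(S,Y,R_2)$ with $[R_1]_S\cap[R_2]_S=\emptyset$, derive $F_\theta(S,Y,R_1\cup R_2)$ for the glued type $\theta$.
- *Pruning.* Delete $v$ from $R$ if $v\in[R\setminus\{v\}]_S$.

The side conditions need only inequalities and literals over the input and the first stratum. Each rule preserves the guarantee. We accept if $F_\theta(\emptyset,\emptyset,R)$ is derived for a type $\theta$ implying $\varphi$.

Conversely, let $A$ be a minimal model that is an induced substructure of $B$. Take a tree decomposition of $B$ of width at most $w$ with introduction, removal and branch nodes [10], and with empty bags at the root and the leaves. Let $S_t$ be the bag of $t$, and let $V_t$ consist of the elements occurring below $t$ but not in $S_t$. Then $V_t$ is a union of components of $B-S_t$. Hence $X_t=A\cap V_t$ is a union of at most $c(w+1)$ components of $A-(A\cap S_t)$.

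By bottom-up induction, the program derives $F_\theta(S_t,A\cap S_t,R)$, where $\theta$ is the type of $A\cap(V_t\cup S_t)$ and $R\subseteq X_t$ has exactly one element in each component of $B-S_t$ meeting $X_t$. The side conditions hold because $[R]_{S_t}\subseteq V_t$. After a removal, pruning restores the form of $R$. At the root, the program accepts. □

## 7 Conclusion

We have examined when the tree decomposition in the theorem of Gottlob, Pichler and Wei can be omitted. On forests and on structures of bounded pathwidth, semipositive datalog defines exactly those MSO queries that are preserved under extensions. From treewidth 2 on, it misses some of them, and a second stratum for connectivity restores them all.

These are expressivity results. Our programs run in polynomial time, but they are not monadic, and the linear time bound of [7] is not retained. We have not tried to minimize their arity or the constant 23. It remains open to characterize the minor-closed classes on which the preservation theorem holds. The outerplanar graphs are a first case that our results do not decide.
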